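# Fully Unconstrained Optimization with Three Hyperparameter Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many values of a hyperparameter must be tried to match optimally tuned stochastic convex optimization when nothing is known about the smoothness constant, the noise level or the distance to the solution. For smooth objectives and bounded noise the answer is three. We give an algorithm with three settings, one of which attains the accelerated rate $L\|w_\star\|^2/T^2+\sigma\|w_\star\|/\sqrt T$ up to logarithmic factors, and we show that every algorithm with two settings loses a factor of order $T^{1/3}$. For $\nu$-Hölder gradients and noise with $p>2$ moments the answer is $1+\lceil\frac{1+3\nu}{1+\nu}\cdot\frac{p}{p-2}\rceil$, and we find the exact exponent lost with any smaller number. No constant number of settings is enough under a variance bound alone, or for adversarial losses.

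## 1 Tuning in Unconstrained Optimization

Stochastic gradient methods reach their optimal rates only when the step size is matched to the problem. Parameter-free methods try to do this automatically, but they cannot always succeed. If neither the noise nor the distance to the solution is bounded in advance, every method loses a polynomial factor on some problem [2, 3, 4]. Some tuning is therefore unavoidable. This paper determines how much, measured by the number of hyperparameter values that have to be tried.

> **Protocol 1. Stochastic Convex Optimization with $m$ Settings.**
>
> **Input:** budget $T\ge2$, number of settings $m$, failure probability $\delta\in(0,1/2]$, moment order $p\in(1,\infty]$.
>
> 1. Nature fixes a convex $F:\mathbb R^d\to\mathbb R$ with minimizer $w_\star$, and a gradient oracle. A call at $w$ returns a fresh random vector $g$ whose law depends only on $w$. Its mean is a subgradient $\nabla F(w)$, and $(\mathbb E\|g-\nabla F(w)\|^p)^{1/p}\le\sigma$. The case $p=\infty$ means bounded noise.
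> 2. The learner makes at most $mT$ adaptively chosen calls.
> 3. The learner outputs $w^{(1)},\dots,w^{(m)}$.
>
> The learner is scored by its best output: $\mathrm{Error}=\min_jF(w^{(j)})-F(w_\star)$.

Running any method for $T$ steps with each of $m$ hyperparameter values is an instance of this protocol. The protocol also allows the runs to share information.

For $\nu\in[0,1]$, let $L_\nu\in[0,\infty]$ be the smallest constant such that subgradients at distinct points $w,w'$ differ by at most $L_\nu\|w-w'\|^\nu$. The case $\nu=0$ covers Lipschitz objectives and $\nu=1$ covers smooth ones. Write $D=\|w_\star\|$. When $L_\nu$, $\sigma$ and $D$ are known, the optimal dimension-free error after $T$ calls is of order [5]

$$
\mathrm{Tuned}_\nu=\frac{L_\nu D^{1+\nu}}{T^{\beta_\nu}}+\frac{\sigma D}{T^{\alpha}},\qquad \beta_\nu=\frac{1+3\nu}{2},\qquad \alpha=\min\Big\{\frac12,\,1-\frac1p\Big\}.\tag{1}
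$$

The goal is to match (1) with probability $1-\delta$, given no information about these three quantities.

Our starting point is the fully unconstrained learner of Cutkosky and Mhammedi [1]. For gradients bounded by an unknown $G_{\max}$, its expected error is

$$
\widetilde O\Big(\frac{G_{\max}D}{\sqrt T}+\frac{\gamma D^2+G_{\max}^2/\gamma}{T}\Big).\tag{2}
$$

This reduces tuning to one number $\gamma$, which only has to be within a factor $\sqrt T$ of $G_{\max}/D$. That ratio can be anything, however, so every finite set of values of $\gamma$ misses some problems. It is not clear from (2) whether any algorithm can manage with a fixed finite set of settings.

**The new bounds.** Define

$$
\kappa=\frac{(\beta_\nu-sa)_+}{1+s},\qquad\text{where}\quad s=(m-1)(1+\nu),\quad a=\Big(\frac12-\frac1p\Big)_+ .\tag{3}
$$

We give an algorithm with $\mathrm{Error}\le\widetilde O(T^\kappa\,\mathrm{Tuned}_\nu)$ (Theorem 1), and we prove that the exponent $\kappa$ cannot be lowered (Theorem 7). For $p>2$, the number of settings that is necessary and sufficient for the tuned rate is therefore

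$$
m_\star=1+\Big\lceil\frac{1+3\nu}{1+\nu}\cdot\frac{p}{p-2}\Big\rceil .\tag{4}
$$

| $m_\star$ | bounded noise | $p=6$ | $p=4$ | $p=3$ | $p\le2$ |
|---|---|---|---|---|---|
| Lipschitz ($\nu=0$) | 2 | 3 | 3 | 4 | no constant |
| smooth ($\nu=1$) | 3 | 4 | 5 | 7 | no constant |

For smooth objectives with bounded noise, one setting loses a factor $T^2$, two settings lose $T^{1/3}$, and three lose only logarithmic factors.

**Comparison with previous bounds.** Earlier work falls into three groups.

- The lower bounds of Carmon and Hinder [2], Attia and Koren [3] and Khaled and Jin [4] concern $m=1$, as does a recent one for the accelerated benchmark [7]. For Lipschitz objectives with bounded noise, (4) shows that the whole obstruction is worth a single bit. We know of no earlier lower bound for $m\ge2$.
- A grid search normally starts from assumed ranges for the unknown quantities, and its size grows with the logarithm of those ranges [3]. Zhao et al. [8] pursue a fully parameter-free grid search through a self-bounding analysis, with an additional oracle for function values. To our knowledge, no earlier grid attains (1) with a size bounded by a constant.
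- Single-output methods retain some scale information. The learners of [1, 6] take a trade-off parameter as in (2). The accelerated method of [9] needs light tails and a rough bound on the noise, and the heavy-tailed method of [10] needs the moment bound. Our algorithm takes no such input and uses only gradients.

## 2 Notation

Norms are Euclidean, $(x)_+=\max\{x,0\}$ and $F_\star=F(w_\star)$. We set $0^0=1$ and read formulas at $p=\infty$ as limits. We assume $D>0$, since the origin will be one of our outputs. Note that $a+1/p-1=-\alpha$.

In our results, $O$ hides universal constants. The symbol $\widetilde O$ also hides a factor $\Lambda^{10}$, where $\Lambda=\log(T/\delta)+|\log D|$. The analysis uses the unknown quantity

$$G=200\,\sigma T^{1/p},$$

which bounds the typical size of the largest noise vector in $T$ calls.

The algorithms visit radii $2^k$, $k\in\mathbb Z$, and divide their budget using

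$$
B=\lceil2\log_2T\rceil,\qquad J=\lceil72\ln(4T/\delta)\rceil,\qquad n_k=\Big\lfloor\frac{T}{16BJ^2(1+|k|)^2}\Big\rfloor .
$$

Thus $\sum_kn_k\le3T/(16BJ^2)$. An index $k$ is *active* if $n_k\ge2$. For an integer $N\ge0$, put $Q_N=32BJ^2(1+N)^2$. If $T\ge Q_N$, every $k$ with $|k|\le N$ is active and has $n_k\ge T/Q_N$. If $T<Q_N$, the origin is already accurate enough, because for every $\mu\in[0,1]$

$$
F(0)-F_\star\le\|\nabla F(0)\|D\le L_\mu D^{1+\mu}\le Q_N^2\,\mathrm{Tuned}_\mu.\tag{5}
$$

Finally, noise vectors $\xi_1,\dots,\xi_n$ of the oracle satisfy

$$
\mathbb E\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}\le\sigma n^{1-\alpha},\qquad\text{and, if independent,}\qquad \mathbb E\Big\|\sum_i\xi_i\Big\|\le2\sigma n^{1-\alpha}.\tag{6}
$$

For the first inequality, bound the $\ell_2$ norm by the $\ell_{\min\{p,2\}}$ norm and apply Jensen's inequality. The second follows from the first by symmetrization.

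## 3 Overview of Approach

The algorithm has two components. The first is a single-output method whose hyperparameter is an entire function, called a threshold. The second is a pilot run that supplies units in which to express thresholds. Section 3.1 states their guarantees and assembles the algorithm, Section 3.2 proves the main theorem, and Section 3.3 builds the single-output method.

**Theorem 1.** *Let $\nu\in[0,1]$, $p\in(1,\infty]$ and $m\ge1$, and let $\kappa$ be given by (3). Algorithm 1 takes only $(\nu,p,m,T,\delta)$ as input and makes at most $T$ calls per setting. With probability at least $1-\delta$,*

$$
\mathrm{Error}\le\widetilde O\big(T^{\kappa}\,\mathrm{Tuned}_\mu\big)\qquad\text{for all }\mu\in[0,\nu].
$$

### 3.1 Thresholds and Calibration

A *threshold* is a nondecreasing function $\tau:(0,\infty)\to[0,\infty)$. The value $\tau(x)$ is the amount of evidence the method demands before it moves at radius $x$. A high threshold may keep it from reaching $w_\star$. A low threshold lets it follow an apparent slope that rare, unobserved gradients would cancel.

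**Theorem 2.** *For every threshold $\tau$, the procedure $\mathrm{Thresh}(\tau)$ of Section 3.3 makes at most $T/2$ calls. Suppose $R\ge D$ and $\tau(R)\ge G$. Then with probability at least $1-\delta/2$ its output $\hat w$ satisfies, for all $\mu\in[0,1]$,*

$$
F(\hat w)-F_\star\le O\big((\Lambda+|\log R|)^{10}\big)\cdot\Big(\mathrm{Tuned}_\mu+\frac{D\,\tau(2D)+GR}{T}\Big).
$$

With $\tau(x)=\gamma x$ and $R=\max\{D,G/\gamma\}$, the last term is $O((\gamma D^2+G^2/\gamma)/T)$. This is the penalty of Cutkosky and Mhammedi, here attached to an accelerated, high-probability bound.

The pilot measures the size $h$ of the gradient at the origin and a distance $r$ over which the gradient changes appreciably. If the noise is too large for this measurement, there was no need to move.

**Lemma 3.** *The procedure $\mathrm{Pilot}$ of Appendix B makes at most $T/2$ calls and returns $h\ge0$ and $r>0$. For every problem, at least one of the following holds.*

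*(a) $F(0)-F_\star\le\widetilde O(\mathrm{Tuned}_\mu)$ for all $\mu\in[0,1]$.*

*(b) With probability at least $1-\delta/2$, for all $\mu\in[0,1]$,*

$$
F(0)-F_\star\le2hD,\qquad r\le6D,\qquad h\le4L_\mu\max\{r,\,DT^{-3/2}\}^{\mu}.\tag{7}
$$

> **Algorithm 1.**
>
> 1. Run $\mathrm{Pilot}$ to obtain $(h,r)$. This run is shared by all settings.
> 2. Set $\rho=T^{\kappa+a}$ and define
> $$\tau_1(x)=h\,T^{\kappa+1/2}\min\Big\{1,\frac{x}{rT^{3/2}}\Big\}^{\nu},\qquad \tau_{j+1}(x)=\rho\,\tau_j(\rho x).$$
> 3. For $j<m$, output $w^{(j)}=\mathrm{Thresh}(\tau_j)$. Output $w^{(m)}=0$.

The recursion uses the factor $\rho$ twice, once on the value of the threshold and once on its argument. It can do so because the penalty in Theorem 2, like that in (2), tolerates errors in both directions. With constant thresholds, which amount to guessing a bound on the noise, the argument below would need five settings rather than three for smooth objectives with bounded noise.

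### 3.2 Proof of Theorem 1

In case (a) of Lemma 3 the output $w^{(m)}=0$ suffices. Otherwise, condition on a pilot output satisfying (7) and fix $\mu\le\nu$. We have $1\le\rho\le T^{5/2}$. Each $\tau_j$ is nondecreasing and satisfies $\tau_j(cx)\le c\,\tau_j(x)$ for $c\ge1$. The choice of $\rho$ gives

$$
\frac{\rho GD}{T}=200\,T^{\kappa}\frac{\sigma D}{T^\alpha}\le200\,T^\kappa\,\mathrm{Tuned}_\mu.\tag{8}
$$

Let $j$ be the smallest index below $m$ with $\tau_j(\rho D)\ge G$, and let $j=m$ if there is none. We first show that

$$
\frac{D\,\tau_j(D)}{T}\le200\,T^\kappa\,\mathrm{Tuned}_\mu.\tag{9}
$$

If $j>1$, minimality gives $\tau_j(D)=\rho\,\tau_{j-1}(\rho D)<\rho G$, and (9) follows from (8). If $j=1$, put $r'=\max\{r,DT^{-3/2}\}$. Since $D/(r'T^{3/2})\le1$ and $\mu\le\nu$, (7) gives

$$
\frac{D\,\tau_1(D)}{T}=hD\,T^{\kappa-1/2}\Big(\frac{D}{r'T^{3/2}}\Big)^{\nu}\le4L_\mu(r')^{\mu}D\,T^{\kappa-1/2}\Big(\frac{D}{r'T^{3/2}}\Big)^{\mu}=4T^\kappa\frac{L_\mu D^{1+\mu}}{T^{\beta_\mu}} .
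$$

So (9) holds in both cases.

Suppose $j<m$. The index $j$ is determined by the problem and the pilot, so we may apply Theorem 2 to $\tau_j$ with $R=\rho D$. Its two extra terms are bounded by (9) and (8). Hence $w^{(j)}$ has the claimed error with conditional probability at least $1-\delta/2$.

Suppose $j=m$. Write $\rho^{m-1}=T^z$, so that $z=(m-1)(\kappa+a)$. Then

$$
\tau_m(r)=\rho^{m-1}\tau_1(\rho^{m-1}r)=h\,T^{\kappa+1/2+z+\nu\min\{0,\,z-3/2\}}.
$$

The exponent is at least $1$ when $z\ge3/2$. When $z<3/2$ it equals $1+\kappa+s(\kappa+a)-\beta_\nu$, which is at least $1$ by (3). Thus $hT\le\tau_m(r)\le\tau_m(6D)\le6\,\tau_m(D)$. By (7) and (9),

$$
F(0)-F_\star\le2hD\le\frac{12D\,\tau_m(D)}{T}\le2400\,T^\kappa\,\mathrm{Tuned}_\mu,
$$

so $w^{(m)}=0$ suffices. None of the events used depends on $\mu$. ∎

### 3.3 Thresholded Optimization via Cautious Line Searches

To prove Theorem 2, we solve the problem on balls of increasing radius and merge the solutions one at a time. On a given ball no tuning is needed.

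**Lemma 4.** *For $r>0$ and $n\ge2$, the procedure $\mathrm{Base}(r,n)$ of Appendix C makes at most $n$ calls and returns $z$ with $\|z\|\le r$. For all $\|u\|\le r$ and $\mu\in[0,1]$,*

$$
\mathbb E[F(z)]-F(u)\le O\big(L_\mu r^{1+\mu}n^{-\beta_\mu}+\sigma r\,n^{-\alpha}\big).
$$

A poor point from a very large ball must not displace a good point from a small one. We therefore move toward a new point only as far as a test confirms that $F$ is decreasing.

For a unit vector $e$ and a number $\lambda\ge0$, the procedure $\mathrm{Test}(x,e,n,\lambda)$ draws $J$ batches of $n$ gradients at $x$ and sums $\langle g,e\rangle$ within each batch. It *passes* if at least $3J/4$ of the sums are below $-\lambda$, and *fails* otherwise.

**Lemma 5.** *Let $n\le T$ and $\phi=\langle\nabla F(x),e\rangle$. With probability at least $1-\delta/(4T)$ the test is correct, meaning that*

$$
\text{if it passes, then }\ \phi\le\frac{G-\lambda}{n};\qquad\text{if it fails, then }\ \phi\ge-\frac\lambda n-\frac{12\sigma}{n^{\alpha}}.
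$$

The proof is in Appendix D. The first conclusion involves $G$, which for $p>2$ can be far smaller than the standard deviation of a batch sum. Large fluctuations are harmless here because they are nearly symmetric. This difference is the source of the exponent $a$ in (3).

The procedure $\mathrm{Merge}(v,z,n,\lambda)$ returns $v$ if $z=v$. Otherwise it sets $e=(z-v)/\|z-v\|$ and starts from the segment $[v^+,z^+]=[v,z]$. It then runs $\mathrm{Test}(x,e,n,\lambda)$ at the midpoint $x$ of the current segment, replacing $v^+$ by $x$ after a pass and $z^+$ by $x$ after a failure. After $B$ such steps it returns $v^+$.

**Lemma 6.** *If all its tests are correct, the output of $\mathrm{Merge}(v,z,n,\lambda)$ satisfies*

$$
F(v^+)\le F(v)+\|z-v\|\,\frac{(G-\lambda)_+}{n},\tag{10}
$$

$$
F(v^+)\le F(z)+\|z-v\|\Big(\frac\lambda n+\frac{12\sigma}{n^\alpha}+\frac{L_\mu\|v^+-w_\star\|^\mu}{T^2}\Big).\tag{11}
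$$

*Proof.* Either $v^+=v$ or a test passed at $v^+$. Since $F(v^+)-F(v)\le\langle\nabla F(v^+),v^+-v\rangle$, this gives (10).

Likewise, either $z^+=z$ or a test failed at $z^+$. Since $F(z^+)-F(z)\le\langle\nabla F(z^+),z^+-z\rangle$, this difference is at most $\|z-v\|(\lambda/n+12\sigma n^{-\alpha})$.

It remains to bound $F(v^+)-F(z^+)$. This is nonpositive if $v^+=w_\star$. Otherwise it is at most $\|\nabla F(v^+)\|\,\|z^+-v^+\|$. Here $\|\nabla F(v^+)\|\le L_\mu\|v^+-w_\star\|^\mu$ and $\|z^+-v^+\|\le\|z-v\|/T^2$, which gives (11). ∎

> **Algorithm 2. $\mathrm{Thresh}(\tau)$.**
>
> 1. Set $v=0$.
> 2. For each active $k$ in increasing order, repeat $J$ times: compute a fresh $z=\mathrm{Base}(2^k,n_k)$ and set $v\leftarrow\mathrm{Merge}(v,z,n_k,\tau(2^k))$.
> 3. Return $\hat w=v$.

*Proof of Theorem 2.* The number of calls is at most $J(1+BJ)\sum_kn_k\le T/2$. In particular there are at most $T$ tests, so all of them are correct with probability at least $1-\delta/4$. Assume this event.

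Let $k_\star=\lceil\log_2D\rceil$ and $K=\lceil\log_2R\rceil$. Let $Q=Q_N$ with $N=\max\{|k_\star|,|K|\}$, so that $Q=O((\Lambda+|\log R|)^5)$.

We first bound how much $F(v)$ can increase. At index $k$, both $v$ and $z$ lie in the ball of radius $2^k$. For $k\ge K$ we have $\tau(2^k)\ge G$, so by (10) these merges never increase $F(v)$. The merges at indices $k<K$ with $n_k\ge T/Q$ increase it by a total of at most

$$
\sum_{k<K}J\,2^{k+1}\frac{GQ}{T}\le\frac{4JQ\,GR}{T}.\tag{12}
$$

If $T<Q$, every active index has $n_k\ge T/Q$. The theorem then follows by adding (5) and (12), since $J\le Q$.

If $T\ge Q$, all indices from $k_\star$ to $K$ are active and have $n_k\ge T/Q$. The ball of radius $2^{k_\star}<2D$ contains $w_\star$. By Markov's inequality, with probability at least $1-2^{-J}\ge1-\delta/4$, one of the $J$ runs of Base at index $k_\star$ has error at most twice its mean. By Lemma 4 this error is $O(Q^2\,\mathrm{Tuned}_\mu)$ for every $\mu$. Just after that run is merged, (11) gives

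$$
F(v)-F_\star\le O(Q^2\,\mathrm{Tuned}_\mu)+4D\Big(\frac{Q\,\tau(2D)}{T}+\frac{12Q\sigma}{T^\alpha}+\frac{3L_\mu D^\mu}{T^2}\Big).
$$

The later merges add at most (12). ∎

## 4 Generalizations

Theorem 1 can be used with less knowledge of $\nu$ and $p$ than its statement suggests.

**Unknown smoothness exponent.** Run Algorithm 1 with $\nu=1$ and the corresponding $m_\star$. It attains $\widetilde O(\mathrm{Tuned}_\mu)$ for every $\mu\in[0,1]$. Under bounded noise, the same three settings therefore serve Lipschitz, Hölder and smooth objectives.

**Sub-exponential noise.** Suppose $(\mathbb E\|g-\nabla F(w)\|^p)^{1/p}\le p\,\sigma_0$ for all $p\geq2$. Take $p=\max\{2,\ln T\}$, and let $m$ be the value of (4) for bounded noise. Then $sa\ge\beta_\nu-s/p$, so $\kappa\le1/p$ and $T^\kappa=O(1)$. The bounded-noise counts thus apply with $\sigma_0$ in place of $\sigma$, at the cost of one more logarithmic factor.

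**Unknown tails.** For $i=1,2,\dots$, run Algorithm 1 with $\nu=1$, with $m=2^i+1$, and with the order $p_i$ defined by $1/2-1/p_i=2^{-i}$. Each run has $\kappa=0$. Concatenate the outputs, listing the origin only once.

If the noise has $p>2$ moments, Theorem 1 applies to the first $i$ with $p_i\le p$, and this $i$ satisfies $2^i<2/a$. Up to that point the list has $2^{i+1}-1<4/a$ entries, whereas $m_\star=1+\lceil1/a\rceil$. So one fixed sequence of settings is within a factor of four of the optimal count for smooth objectives, for every $p>2$.

**A single run.** For Lipschitz objectives with bounded noise, $m_\star=2$ and one of the two outputs is the origin. The other output therefore attains the tuned rate, up to logarithmic factors, on every problem where the origin does not. Cutkosky and Mhammedi argue that (2) is optimal in all the interesting cases, for a notion of "interesting" that depends on the units fixed by $\gamma$. In the stochastic setting the conclusion holds with "interesting" meaning only that there is something left to optimize.

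## 5 Lower Bounds

The exponent in Theorem 1 is optimal for all $m$, $\nu$ and $p$, already in one dimension.

**Theorem 7.** *Let $\kappa$ be given by (3), and suppose $T^\kappa\ge8$. For every randomized learner in Protocol 1 there is a problem on $\mathbb R$ with $1/4\le D\le2T^{5/2}$ on which, with probability at least $1/(2m+2)$,*

$$
\mathrm{Error}\ge\frac{T^\kappa}{288\,m}\,\mathrm{Tuned}_\nu .
$$

*The gradients in this problem come from convex sample losses, and the bound holds even if each call reveals the entire sample loss.*

The proof, in Appendix A, builds $m+1$ problems that usually produce the same observations and whose approximate minimizers lie in disjoint intervals. Hiding the difference in a rare event is the idea behind the two-problem constructions of [2, 3, 4]. Here the construction is repeated across scales, and the smoothness term of (1) limits how many scales fit.

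**Corollary 8.** *For $p>2$, the smallest $m$ for which $\mathrm{Tuned}_\nu$ can be attained up to a power of $\Lambda$, at every confidence level, is given by (4). For $p\le2$ no constant $m$ suffices. In that case, with $\delta=1/T$, a number of settings of order $\log T/\log\log T$ is necessary and sufficient.*

*Proof.* On the problems of Theorem 7 we have $\Lambda=O(\log(T/\delta))$. By Theorems 1 and 7, a fixed $m$ therefore suffices exactly when $\kappa=0$, that is, when $(m-1)(1+\nu)a\ge\beta_\nu$. For $p>2$ this says $m\ge m_\star$.

For $p\le2$ we have $a=0$, so $1/(4m)\le\kappa\le2/m$. If $m=o(\log T/\log\log T)$, then $T^\kappa/m$ exceeds every power of $\log T$. If $m\ge\log T/\log\log T$, then $T^\kappa\le\log^2T$. ∎

The probability in Theorem 7 has the right order in $m$. A learner that runs Algorithm 1 with $m+1$ settings and discards one output at random obtains the exponent for $m+1$ settings, and it fails with probability at most $\delta+1/(m+1)$.

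## 6 Discussion

Once the noise has more than two moments, the tuning that cannot be automated amounts to a constant number of bits. This number does not depend on the budget, the dimension or the scale of the problem.

The result says that a good setting exists, and it does not say how to recognize it. By Theorem 7 with $m=1$, no rule that uses $O(T)$ further samples can always choose correctly. The choice needs outside information, such as exact comparisons of the objective. For smooth objectives with bounded noise, two such comparisons are enough.

We have not optimized the factor $\Lambda^{10}$, and Algorithm 1 is not meant to be practical as written. We also assume that the moment bound holds at every point. The number of settings needed when the noise grows with $\|w\|$ remains open.

### 6.1 Adversarial Losses

Cutkosky and Mhammedi ask whether the stochastic problem is easier than the online one. In terms of tuning it is much easier. Consider online convex optimization with $G_{\max}$-Lipschitz losses $\ell_t$ and unknown $G_{\max}$, where the regret against $u$ is $\sum_{t\le T}(\ell_t(w_t)-\ell_t(u))$.

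**Theorem 9.** *Let $T\ge8m$.*

*(i) There are $m$ gradient-based learners such that, on every loss sequence, one of them has regret at most*

$$
G_{\max}\|u\|\lceil T/m\rceil+O\big(G_{\max}(1+\|u\|)\sqrt T\,\log(2+\|u\|T)\big)\qquad\text{for all }u.
$$

*(ii) For any $m$ learners, even ones that observe the whole loss functions, there are losses on $\mathbb R$ and a comparator $1\le u\le(8mT)^m$ for which each learner has expected regret at least $G_{\max}\,u\,T/(8m)$.*

The proof is in Appendix E. With stochastic Lipschitz losses, two settings give the optimal rate. With adversarial ones, no fixed number of settings gives regret $o(G_{\max}\|u\|T)$ uniformly over scales.

### 6.2 Related Techniques

Thresholds that grow with the radius correspond to the penalties $\gamma\|w_\star\|^{1+q}$ of [1], and our grid uses $q=\nu$. Letting the problem itself limit the range to be searched is close in spirit to [8]. Protecting a model selection step from candidates of large norm is an idea of Lawrence et al. [15], who use function values. Our test relies on a batch sum having its median near its mean, as the HulC confidence sets of [16] do.

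The procedure Base is a version of UniXGrad [11], analyzed with the anytime conversion of [12]. Rates for all Hölder exponents on bounded domains appear in [13], and the tolerance of adaptive methods to heavy tails on bounded domains appears in [14]. We include a proof because we need both properties together.

Scoring the best element of a short list is familiar from list-decodable learning [18]. A different way around the lower bound of [2] is to assume additional structure in the losses [19].

## A Proof of the Lower Bound (Theorem 7)

Let $\rho=T^{\kappa+a}\ge8$. Since $\kappa>0$, (3) gives

$$
\rho^{s}\,T^{-\beta_\nu}=T^{a}/\rho=T^{-\kappa},\qquad \rho^m\le\rho^{s+1}=T^{\beta_\nu+a}\le T^{5/2}.\tag{13}
$$

**The problems.** Put $\varphi(x)=\min\{1,(2-x)_+\}$, and let $\mathrm{clip}$ denote projection onto $[-1,1]$. Define convex functions that vanish at $0$ through their derivatives:

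$$
f'(w)=-\sum_{l=1}^m\rho^{-l}\varphi(w/\rho^l),\qquad q_i'(w)=4\rho^{-i-1}\,\mathrm{clip}(w/\rho^i)\quad(0\le i<m),\qquad q_m=0 .
$$

For $i=0,\dots,m$, problem $i$ has objective $F_i=f+q_i$. Each call draws $\chi\sim\mathrm{Bernoulli}(\theta)$ with $\theta=1/(2mT)$ and uses the sample loss $f+\chi q_i/\theta$.

**Approximate minimizers.** Since $\rho\ge8$,

$$
F_i'(w)\le-\rho^{-i}+4\rho^{-i-1}\le-\tfrac12\rho^{-i}\qquad(i\ge1,\ w\le\rho^i),
$$

$$
F_i'(w)\ge-2\rho^{-i-1}+4\rho^{-i-1}=2\rho^{-i-1}\qquad(i<m,\ w\ge2\rho^i).
$$

Also $F_0'<0$ on $(-\infty,1/4)$ and $F_m'(2\rho^m)=0$. So the smallest minimizer of $F_i$ lies in $[1/4,\,2\rho^i]$. By (13), $D$ is in the stated range.

Partition $\mathbb R$ into the intervals

$$
I_0=(-\infty,\rho/2),\qquad I_i=[\rho^i/2,\ \rho^{i+1}/2)\quad(0<i<m),\qquad I_m=[\rho^m/2,\infty).
$$

If $w$ lies to the left of $I_i$, the first slope bound gives $F_i(w)-F_i(\rho^i)\ge1/4$. If it lies to the right, the second gives

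$$
F_i(w)-F_i(2\rho^i)\ge2\rho^{-i-1}\big(\rho^{i+1}/2-2\rho^i\big)\ge1/2 .
$$

So every point outside $I_i$ has error at least $1/4$ on problem $i$.

**The benchmark.** The $L^p$ norm of $\chi/\theta-1$ is at most $2\theta^{1/p-1}\le4mT^{1-1/p}$. Problem $i$ therefore satisfies the moment bound with $\sigma=16m\rho^{-i-1}T^{1-1/p}$, and

$$
\sigma D\,T^{-\alpha}\le32m\,T^a/\rho=32m\,T^{-\kappa}.
$$

The functions $\varphi$ and $\mathrm{clip}$ are $\nu$-Hölder with constants $1$ and $2$. Hence $L_\nu\le2\rho^{-1-\nu}+8\rho^{-i-1-i\nu}$. Using $D^{1+\nu}\le4\rho^{i(1+\nu)}$, $i\le m$ and (13),

$$
L_\nu D^{1+\nu}T^{-\beta_\nu}\le8\rho^{s}T^{-\beta_\nu}+32/\rho\le40\,T^{-\kappa}.
$$

Thus $\mathrm{Tuned}_\nu\le72m\,T^{-\kappa}$ on each of the $m+1$ problems.

**Indistinguishability.** Run the learner with every sample loss equal to $f$. Its $m$ outputs miss at least one of the $m+1$ intervals. Hence some fixed $I_i$ is missed with probability at least $1/(m+1)$ over the learner's randomness.

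On problem $i$, all $mT$ variables $\chi$ vanish with probability at least $1-mT\theta=1/2$, independently of that randomness. When they do, the learner sees only $f$. So with probability at least $1/(2m+2)$,

$$
\mathrm{Error}\ge\frac14\ge\frac{T^\kappa}{288\,m}\,\mathrm{Tuned}_\nu .\qquad∎
$$

## B The Pilot Run (Lemma 3)

We use the standard median device for vectors [5, 17]. The procedure $\mathrm{Est}(x,n)$ computes $J$ batch means of $n$ gradients at $x$. For each mean it finds the smallest ball centered there that contains more than half of the means. It returns the mean whose ball is smallest.

Call a batch mean good if it is within $8\sigma n^{-\alpha}$ of $\nabla F(x)$. By (6), each is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good except with probability $\exp(-J/8)\le\delta/(4T)$. In that case the selected ball has radius at most $16\sigma n^{-\alpha}$ and contains a good mean, so

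$$
\|\mathrm{Est}(x,n)-\nabla F(x)\|\le24\,\sigma n^{-\alpha}.\tag{14}
$$

> **Algorithm 3. $\mathrm{Pilot}$.**
>
> 1. Set $\hat g=\mathrm{Est}(0,n_0)$, $h=\|\hat g\|$ and $e=-\hat g/h$.
> 2. Call an active index $k$ *marked* if $\|\mathrm{Est}(2^ke,n_k)-\hat g\|\ge h/2$.
> 3. Let $k$ be the smallest nonnegative marked index. While $k-1$ is marked, decrease $k$ by one.
> 4. Return $h$ and $r=2^k$.
>
> If index $0$ is inactive, or $h=0$, or step 3 finds no index, return $(0,1)$.

*Proof of Lemma 3.* The number of calls is at most $J(n_0+\sum_kn_k)\le T/2$. Let

$$
N=\lceil|\log_2D|+2\log_2T\rceil,\qquad Q=Q_N,\qquad \eta=24\sigma(Q/T)^\alpha,\qquad H=\|\nabla F(0)\|.
$$

Then $Q=O(\Lambda^5)$, $2^N\ge3D$ and $2^{-N}\le DT^{-3/2}$.

If $T<Q$, then (a) holds by (5). If $H\le10\eta$, then (a) holds because $F(0)-F_\star\le HD\le240\,Q\sigma DT^{-\alpha}$.

Suppose neither is the case. With probability at least $1-\delta/2$, all estimates satisfy (14). Then $\hat g$ and the estimates with $|k|\le N$ have error at most $\eta$. It follows that $h\ge9H/10>0$ and $\eta\le h/9$. In particular $F(0)-F_\star\le\frac{10}9hD$, which gives the first part of (7). For $|k|\le N$ there are two possibilities.

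- If $k$ is marked, then $\|\nabla F(2^ke)-\nabla F(0)\|\ge h/2-2\eta\ge h/4$. Hence $h\le4L_\mu2^{k\mu}$.
- If $k$ is unmarked, then $\langle\nabla F(2^ke),e\rangle\le-h+h/2+\eta\le-7h/18$. Convexity gives $F(0)-F_\star\ge\frac7{18}h\,2^k$, and hence $2^k<3D$.

In particular $N$ is marked, so step 3 starts at an index in $[0,N]$.

If step 3 ends at $k>-N$, then $k$ is marked and $k-1$ is not. This gives $h\le4L_\mu r^\mu$ and $r<6D$. Otherwise it reaches $-N$, which is therefore marked. This gives $r\le DT^{-3/2}$ and $h\le4L_\mu(DT^{-3/2})^\mu$. In both cases (7) holds. ∎

## C Optimization on a Ball (Lemma 4)

> **Algorithm 4. $\mathrm{Base}(r,n)$.**
>
> Set $\Delta=2r$, $N=\lfloor n/2\rfloor$, $A_t=t(t+1)/2$, $y_0=\bar x_0=0$ and $H_1=0$. Let $P_t(g)$ be any minimizer of $t\langle g,x\rangle+\frac{H_t}2\|x-y_{t-1}\|^2$ over $\|x\|\le r$. For $t=1,\dots,N$:
>
> 1. Call the oracle at $(A_{t-1}\bar x_{t-1}+ty_{t-1})/A_t$ to get $g_t'$. Set $x_t=P_t(g_t')$.
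> 2. Call the oracle at $\bar x_t=(A_{t-1}\bar x_{t-1}+tx_t)/A_t$ to get $g_t$. Set $y_t=P_t(g_t)$.
> 3. Set $d_t=t\|g_t-g_t'\|$ and $H_{t+1}=(H_t^2+d_t^2/\Delta^2)^{1/2}$.
>
> Return $\bar x_N$.

*Proof of Lemma 4.* Since $t(x_t-\bar x_t)=A_{t-1}(\bar x_t-\bar x_{t-1})$, convexity gives

$$
t\langle\nabla F(\bar x_t),x_t-u\rangle\ge A_tF(\bar x_t)-A_{t-1}F(\bar x_{t-1})-tF(u).
$$

The point $x_t$ is fixed before $g_t$ is drawn. Summing and taking expectations,

$$
A_N\,\mathbb E[F(\bar x_N)-F(u)]\le\mathbb E[\mathcal R],\qquad \mathcal R=\sum_tt\langle g_t,x_t-u\rangle .
$$

Put $\theta_t=\|x_t-y_{t-1}\|$. Adding the optimality condition of $y_t$ against $u$ and that of $x_t$ against $y_t$ gives

$$
t\langle g_t,x_t-u\rangle\le d_t\|x_t-y_t\|+\frac{H_t}2\Big(\|u-y_{t-1}\|^2-\|u-y_t\|^2-\|x_t-y_t\|^2-\theta_t^2\Big).
$$

The terms containing $u$ sum to at most $\Delta^2H_{N+1}/2$. Replacing $H_t$ by $H_{t+1}$ in the last two terms costs at most $\Delta^2H_{N+1}$ in total. Moreover,

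$$
d_t\|x_t-y_t\|-\frac{H_{t+1}}2\|x_t-y_t\|^2\le\frac{d_t^2}{2H_{t+1}}\le\Delta^2(H_{t+1}-H_t),
$$

where the middle expression is read as $0$ if $H_{t+1}=0$. Therefore

$$
\mathcal R\le\frac52\Delta^2H_{N+1}-\frac12\sum_tH_{t+1}\theta_t^2.\tag{15}
$$

Let $\zeta_t$ be the sum of the norms of the two noise vectors in round $t$. The two query points are $2\theta_t/(t+1)$ apart, so $d_t\le2L_\mu N^{1-\mu}\theta_t^\mu+N\zeta_t$. Let $\mathcal S=\{t:d_t\ge2N\zeta_t\}$ and $S^2=\sum_{t\in\mathcal S}d_t^2$. Then

$$
d_t\le4L_\mu N^{1-\mu}\theta_t^\mu\quad(t\in\mathcal S),\qquad \Delta H_{N+1}\le S+2N\Big(\sum_t\zeta_t^2\Big)^{1/2}.
$$

Let $\mathcal S'$ consist of those $t\in\mathcal S$ with $\sum_{i\in\mathcal S,\,i\le t}d_i^2\ge S^2/2$. Then $\sum_{t\in\mathcal S'}d_t^2\ge S^2/2$, and $\Delta H_{t+1}\ge S/\sqrt2$ for $t\in\mathcal S'$.

If $\sum_{t\in\mathcal S'}\theta_t^2\ge8\Delta^2$, the sum subtracted in (15) is at least $2\sqrt2\,\Delta S$, which cancels $\frac52\Delta S$. Otherwise Hölder's inequality gives

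$$
S^2\le32L_\mu^2N^{2-2\mu}\sum_{t\in\mathcal S'}\theta_t^{2\mu}\le256L_\mu^2N^{3-3\mu}\Delta^{2\mu}.
$$

In both cases

$$
\mathcal R\le40L_\mu\Delta^{1+\mu}N^{3(1-\mu)/2}+5\Delta N\Big(\sum_t\zeta_t^2\Big)^{1/2}.
$$

By (6), the last square root has mean at most $2\sigma N^{1-\alpha}$. Dividing by $A_N\ge N^2/2$ bounds the expected error by $80L_\mu\Delta^{1+\mu}N^{-\beta_\mu}+20\sigma\Delta N^{-\alpha}$. Finally, $N\ge n/3$. ∎

## D The Sign Test (Lemma 5)

A batch sum equals $n\phi+\Xi$, where $\Xi=\xi_1+\dots+\xi_n$ and the $\xi_i$ are i.i.d. centered scalars with $L^p$ norm at most $\sigma$. We first show that

$$
\Pr(\Xi<-G)\le2/3.\tag{16}
$$

This is trivial if $\sigma=0$. For $p\le2$ it follows from (6) and Markov's inequality.

For $p>2$, let $M=4\sigma n^{1/p}$ and $\xi_i'=\xi_i\mathbf 1\{|\xi_i|\le M\}$. The probability that some $\xi_i\ne\xi_i'$ is at most $4^{-p}\le1/16$. Also $n|\mathbb E\xi_1'|\le4^{-p}M\le M$. Let $Z=\sum_i(\xi_i'-\mathbb E\xi_i')$, and let $v$ be its variance. The summands of $Z$ are bounded by $2M$.

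If $\sqrt v<20M$, Chebyshev's inequality gives $\Pr(Z<-40M)\le1/4$.

If $\sqrt v\ge20M$, we use the Berry–Esseen theorem. It states that the distribution function of a standardized sum of i.i.d. centered variables differs from the normal one by at most the sum of their third absolute moments divided by $v^{3/2}$. Here that ratio is at most $2M/\sqrt v\le1/10$, so $\Pr(Z\le0)\le3/5$.

In both cases $\Pr(\Xi<-41M)\le3/5+1/16<2/3$. Since $41M\le G$, this proves (16).

The test can be incorrect in only two situations, which exclude each other.

- If $n\phi>G-\lambda$, it errs by passing. By (16), each batch sum is below $-\lambda$ with probability at most $2/3$.
- If $n\phi<-\lambda-12\sigma n^{1-\alpha}$, it errs by failing. By (6) and Markov's inequality, each batch sum is below $-\lambda$ with probability at least $5/6$.

Both $2/3$ and $5/6$ are $1/12$ away from $3/4$. By Hoeffding's inequality the error probability is at most $\exp(-J/72)\le\delta/(4T)$. ∎

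## E Adversarial Losses (Theorem 9)

**Part (i).** We use the FreeGrad algorithm of [20] with constant hints. Given a number $H$ that bounds all gradient norms, its regret over at most $T$ rounds is

$$
O\Big(H+\|u\|\big(H^2+\textstyle\sum_t\|g_t\|^2\big)^{1/2}\log(2+\|u\|T)\Big)\qquad\text{for all }u.
$$

Let $\nabla\ell_t(0)$ be the subgradient reported at the origin in round $t$. Learner $j$ plays $0$ through round $t_j=\lceil jT/m\rceil$. It then runs FreeGrad with $H_j=\sqrt T\max_{t\le t_j}\|\nabla\ell_t(0)\|$, clipping any larger gradients. If $H_j=0$ it stays at the origin.

Let $t^*$ be the first round with $\|\nabla\ell_t(0)\|\ge G_{\max}/\sqrt T$. If there is none, learner $m$ never moves and has regret at most $G_{\max}\|u\|\sqrt T$.

Otherwise take the first $j$ with $t_j\ge t^*$. Its regret through round $t_j$ is at most $G_{\max}\|u\|(\sqrt T+\lceil T/m\rceil)$. Since $G_{\max}\le H_j\le G_{\max}\sqrt T$, no later gradient is clipped, and the FreeGrad bound gives the claim.

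**Part (ii).** Let $M=8mT$, $n=\lfloor T/m\rfloor\ge8$, and $u_k=M^{m+1-k}$ for $k=1,\dots,m+1$. The adversary starts in phase $1$ with all learners *surviving*. A round of phase $k$ is of one of two types.

1. If some surviving learner has $\mathbb E|w_t|\ge u_k/(4m)$, the loss is $|w|/u_{k+1}$. Every such learner is *eliminated*, and the phase becomes $k+1$.
2. Otherwise the loss is $|w-u_k|/u_k$.

The process stops when no learner survives, or when one phase has had $n$ rounds of the second type. All remaining losses are zero. The expectations depend only on earlier losses, so the sequence is deterministic. Each change of phase eliminates a learner, so at most $m$ phases are played, and each has at most $n$ rounds.

Let $k$ be the final phase index and put $u=u_k$. All losses are nonnegative and Lipschitz with constant $G_{\max}=1/u$, and each is at most $1$ at $u$.

An eliminated learner has expected loss at least $M/(4m)=2T$ in the round of its elimination. Its expected regret is therefore at least $T$.

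If some learner survives, phase $k$ has had $n$ rounds of the second type. In every round of the second type, that learner has expected loss at least $1-1/(4m)$. The comparator loses $0$ in the $n$ such rounds of phase $k$, and at most $1$ in each of the fewer than $mn$ earlier ones. In rounds of the first type the comparator loses a total of $\sum_{l<k}u_k/u_{l+1}\le2$. The learner's expected regret is therefore at least

$$
\frac{3n}4-\frac n4-2\ \ge\ \frac n4\ \ge\ \frac{T}{8m}\ =\ \frac{G_{\max}\,u\,T}{8m}.\qquad∎
$$
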